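\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\nnz}{\mathrm{nnz}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\labelenumi}{(\roman{enumi})}

\title{Solving Sparse Planar Semidefinite Programs in Exact Arithmetic
at Nearly the Cost of One Fully Sparse Iteration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we solve a sparse planar semidefinite program for nearly the
price of a single iteration of a fully sparse interior-point method. We work in
exact real arithmetic and assume independent constraints, a bounded feasible
set, and a known strictly feasible primal point. Suppose that the matrices have
order $n$, the data have $O(n)$ nonzero entries, and the aggregate sparsity
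pattern is planar. Our randomized algorithm reaches duality gap $\epsilon$ in an
expected $\tilde O(n^{1+\omega/2}\log(\kappa/\epsilon))$ operations and stores
$O(n\log n)$ real numbers. Here $\omega$ is an exponent of matrix multiplication
and $\kappa$ bounds the scale of the problem. This saves a factor of nearly
$\sqrt n$ over running conjugate gradient in every iteration, with the same
order of storage. A second algorithm, which uses more storage, lowers the
exponent to $2.09$ under recently announced bounds for matrix multiplication.
Both are special cases of bounds for arbitrary chordal extensions. No claim is
made about finite precision.
\end{abstract}

\section{Introduction}

Write $\mathcal S^n$ for the real symmetric matrices of order $n$. A
semidefinite program (SDP) with data $C,A_1,\ldots,A_m\in\mathcal S^n$ and
$b\in\mathbb R^m$ is
\begin{equation}\label{primal}
\begin{array}{ll}
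\min_X & C\bullet X\\
\mbox{subject to:} & A_p\bullet X=b_p,\ p=1,\ldots,m,\qquad X\succeq0,
\end{array}
\end{equation}
where $C\bullet X=\mathrm{tr}(CX)$. Its dual is
\begin{equation}\label{dual}
\begin{array}{ll}
\max_{y,S} & b^Ty\\
\mbox{subject to:} & \sum_p y_pA_p+S=C,\qquad S\succeq0.
\end{array}
\end{equation}
The \emph{duality gap} of a feasible pair is $S\bullet X$. The \emph{aggregate
sparsity pattern} is the graph that joins $i$ and $j$ when some data matrix has
a nonzero $(i,j)$ entry.

Fukuda et al.\ \cite{fukuda} observed that one needs only the entries of $X$ on
a chordal extension of this graph. Srijuntongsiri and Vavasis \cite{sv} avoided
the dense Hessian as well. They find each search direction by conjugate
gradient, with Hessian-vector products that cost as much as a sparse Cholesky
factorization (see also \cite{adv}). On planar problems with $O(n)$ nonzeros,
their method stores $O(n\log n)$ numbers and spends $O(n^{5/2})$ operations on
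each of $O(\sqrt n\log(1/\epsilon))$ iterations. Every iteration starts its
conjugate gradient afresh, and their paper ends by asking how the
ill-conditioning of these systems can be mitigated.

Later work has helped little in the planar case. Suppose matrices of order $n$
are multiplied in $O(n^\omega)$ operations; according to a recent preprint
\cite{openai}, any $\omega>9/4$ will do. With fast multiplication, the conjugate
gradient approach costs about $n^{(3+\omega)/2}$ operations in all, and we know
of no better bound in the literature. Dense methods take about $n^{\omega+1/2}$
operations on the maximum cut relaxation, and Song and Zhang \cite{sz} reach
$n^{2.9}$ for $\Theta(n)$ general sparse constraints. Methods for small
treewidth $t$ \cite{zl,gs} reach $nt^{2\omega+1/2}$, but a planar graph can have
$t=\Theta(\sqrt n)$. Preconditioners such as that of Chiu and Zhang \cite{cz}
are designed for low-rank solutions.

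We show that, up to logarithmic factors, the whole program costs no more than one
run of conjugate gradient. Assume that the $A_p$ are linearly independent, that
the primal feasible set is bounded, and that a strictly feasible $X$ is known.
For planar problems with $O(n)$ nonzeros, our algorithm takes an expected
$\tilde O(n^{1+\omega/2}\log(\kappa/\epsilon))$ exact arithmetic operations and
stores $O(n\log n)$ numbers. Here $\tilde O$ hides powers of $\log n$, and
$\kappa$ is the scale bound of Section \ref{s:model}. With classical
multiplication the exponent is $5/2$, that of one iteration in \cite{sv}. With
\cite{openai} it approaches $2.125$, against $2.625$. The condition numbers of
the linear systems do not enter. A second algorithm gives up the storage bound
and, with the announced rectangular multiplication bound quoted in \cite{sz},
has exponent $2.09$.

The closest work in technique is the linear programming algorithm of Jiang, Kyng
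and Z\"ocklein \cite{jkz}. They reduce a long step to a nonlinear equation that
involves one fixed projection, and they solve it by randomized mirror descent,
using cocoercivity to absorb the sampling error. Our first algorithm shares this
plan. Theirs, however, chooses coordinates adaptively and stores the projection
as a dense matrix. We show that for semidefinite blocks of any sizes, it is
enough to project random directions that are drawn \emph{in advance}. We then
show that a list of right-hand sides known in advance can be solved, one after
another, for a constant number of matrix-vector products each.

The last step relies on exact arithmetic more heavily than the finite
termination of conjugate gradient does. It keeps many solutions in successively
lower-order parts of one vector, so our storage bound counts real numbers and
not bits. The second algorithm does not use this device, and it shows that the
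operation count does not depend on it.

Section \ref{s:prelim} converts the problem to clique variables. Section
\ref{s:outer} reduces it to finding what we call averaged pairs. Sections
\ref{s:stream} and \ref{s:random} find such a pair in linear space, and Section
\ref{s:freeze} gives the second method. The main theorems are in Section
\ref{s:cost}.

\section{Preliminaries on sparse semidefinite programming}\label{s:prelim}

\subsection{Model and assumptions}\label{s:model}

Real arithmetic operations, square roots, comparisons, and uniform random draws
from an interval or a finite set have unit cost. Storage is the number of reals
held. We fix $\omega\in(2,3]$ attained by a recursive bilinear multiplication
algorithm. Products, and inverses and Cholesky factors of positive definite
matrices, then cost $O(k^\omega)$ operations and $O(k^2)$ storage at order $k$.

Let $F$ be a chordal extension of the aggregate pattern. Let $C_1,\ldots,C_l$ be
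a given list of cliques of $F$ that includes all the maximal ones. Put
$n_r=|C_r|$, let $\nnz$ be the number of nonzeros in the data, and define
\[
N=\sum_r n_r^2,\qquad T=\nnz+\sum_r n_r^\omega .
\]
Thus $N\le T\le\nnz+N^{\omega/2}$. From now on $\tilde O$ hides powers of
$\log N$.

\medskip\noindent\textbf{Assumption A.} The $A_p$ are linearly independent. We
are given $\kappa\ge2$ and the diagonal and $F$-entries of a feasible
$X^0\succeq\kappa^{-1}I$. Moreover $\|C\|_F\le\kappa$, and every feasible $X$
satisfies $X\preceq\kappa I$.

\medskip
For the maximum cut relaxation, take $X^0=I$ and $\kappa=\max\{2,n,\|C\|_F\}$.

\subsection{Clique variables}\label{s:clique}

Let $\V=\mathcal S^{n_1}\times\cdots\times\mathcal S^{n_l}$. We view its
elements as block diagonal matrices, of order at most $N$. Define
\[
\tau(x)=\sum_r n_r\,\mathrm{tr}\,x_r,\qquad \ip xs=\tau(xs),\qquad
\|x\|=\ip xx^{1/2},\qquad \|x\|_1=\tau(|x|),
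\]
and let $\|x\|_2$ be the spectral norm. Then $\tau(I)=N$,
$\|x\|_2\le\|x\|\le\|x\|_1$, and $|\ip xs|\le\|x\|_2\|s\|_1$. Weights of this
kind also appear in \cite{gs,vladu}. Our reason for them is that every
orthonormal basis $\{E_a\}$ of $\V$ satisfies
\begin{equation}\label{basis}
\sum_a E_a^2\preceq I .
\end{equation}
Indeed, the sum does not depend on the basis, and the standard basis gives
$\frac{n_r+1}{2n_r}I$ in block $r$.

Following \cite{fukuda}, replace $X$ by $x=(X_{C_rC_r})_r\in\V$. An entry of $X$
may have several copies in $x$. Designate one of them, require each other copy
to equal it, and write the objective and constraints of (\ref{primal}) on the
designated copies. This gives the pair
\begin{equation}\label{block}
\min\{\ip cx:\mathcal Bx=\hat b,\ x\succeq0\},\qquad
\max\{\hat b^T\hat y: s=c-\mathcal B^*\hat y\succeq0\}.
\end{equation}
The map $\mathcal B$ is onto, so it has at most $N$ rows. Both $\mathcal B$ and
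its adjoint $\mathcal B^*$ are applied in $O(N+\nnz)$ operations, and
$\|c\|_2\le\kappa$. We call $(x,s)$ \emph{affinely feasible} if it satisfies the
linear equations in (\ref{block}) for some $\hat y$.

Suppose $(x,s)$ is affinely feasible and $x,s\succ0$. By the theorem of Grone et
al.\ \cite{grone}, a partial matrix on a chordal graph has a positive definite
completion if its clique submatrices are positive definite. So $x$ comes from a
strictly feasible $X$, and in particular $x\preceq\kappa I$. Let $y$ be the part
of $\hat y$ that belongs to the original constraints. For every symmetric $Y$,
\[
\ip s{(Y_{C_rC_r})_r}=\Bigl(C-\sum_py_pA_p\Bigr)\bullet Y .
\]
Hence $S=C-\sum_py_pA_p$ is the sum of the matrices $n_rs_r$ padded with zeros.
It follows that $S\succ0$ and $S\bullet X=\ip xs$. It is therefore enough to
solve (\ref{block}).

\subsection{Planar graphs}

The following is a variant of generalized nested dissection \cite{lrt}.

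\begin{prop}\label{p:planar}
For a planar graph on $n\ge2$ vertices, a chordal extension and a list of
cliques with $N=O(n\log n)$ can be found in $O(n\log n)$ time and storage.
\end{prop}

\begin{proof}
By Lipton and Tarjan \cite{lt}, a vertex-weighted planar graph on $k$ vertices
can be split in linear time, by deleting at most $\sqrt{8k}$ vertices, into two
nonadjacent parts that each have at most $2/3$ of the weight.

We process pairs $(U,\partial)$ with $\partial\subseteq U$, starting from the
whole vertex set and $\partial=\emptyset$. If $|U|\le72^2$, output the bag $U$.
Otherwise separate $U$ twice, with unit weights on $U$ and with unit weights on
$\partial$. The union $Z$ of the two separators has $|Z|\le6\sqrt{|U|}$. The
rest of $U$ falls into four mutually nonadjacent sets $U_i$ with
$|U_i|\le\frac23|U|$ and $|U_i\cap\partial|\le\frac23|\partial|$. Output the bag
$\partial\cup Z$, and recurse on the pairs $(U_i\cup Z,\partial_i)$, where
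$\partial_i=(U_i\cap\partial)\cup Z$.

By induction, the bags produced from $(U,\partial)$ form a tree decomposition of
the graph on $U$ whose root bag contains $\partial$. Making every bag a clique
thus gives a chordal extension whose maximal cliques are bags.

Each child has at most $\frac34|U|$ vertices, so the depth is $O(\log n)$. The
children together have at most $|U|(1+18/\sqrt{|U|})$ vertices. Since sizes
decrease geometrically, the product of these factors along any path is bounded.
Each level therefore has total size $O(n)$, and $\sum|U|=O(n\log n)$ over all
pairs. Finally,
\[
\sum_i|\partial_i|^2\le\sum_i\Bigl(\tfrac54|U_i\cap\partial|^2+5|Z|^2\Bigr)
\le\tfrac56|\partial|^2+720|U| .
\]
Summing over all pairs gives $\sum|\partial|^2=O(\sum|U|)$. The squared size of a
bag is $O(|\partial|^2+|U|)$, and the claim follows.
\end{proof}

\section{A primal-dual method based on averaging}\label{s:outer}

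Let $\mathcal N(\mu)$ be the set of affinely feasible pairs with
\[
x\succ0,\qquad s\succeq\tfrac{\mu}{4}x^{-1},\qquad \ip xs\le12\mu N .
\]
A \emph{phase} starts from $(x,s)\in\mathcal N(\mu)$. Factor $x=LL^T$ blockwise.
Scale primal variables by $v\mapsto L^{-1}vL^{-T}$ and dual slacks by
$v\mapsto L^TvL/\mu$. The current pair becomes $(I,s_\circ)$, with
\[
s_\circ\succeq\tfrac14I,\qquad\tau(s_\circ)\le12N .
\]
The constraint map becomes $\mathcal Gv=\mathcal B(LvL^T)$. Put
\[
H=\mathcal G\mathcal G^*,\qquad Q=\mathcal G^*H^{-1}\mathcal G,\qquad
P=\mathrm{id}-Q .
\]
A product with $\mathcal G$, $\mathcal G^*$ or $H$ costs $O(T)$ operations. The
maps $P$ and $Q$ are complementary orthogonal projections, and they stay fixed
during the phase.

In the scaled variables, $(x,s)$ is affinely feasible exactly when $Q(x-I)=0$
and $P(s-s_\circ)=0$. Define the affine function
$\Gamma(x,s)=\ip{s_\circ}x+\tau(s)-\tau(s_\circ)$. For every pair,
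\begin{equation}\label{gamma}
\ip{x-I}{s-s_\circ}=\ip xs-\Gamma(x,s).
\end{equation}
So $\Gamma$ equals the gap on affinely feasible pairs. Also $\Gamma\ge-12N$
whenever $x,s\succeq0$.

\subsection{Averaged pairs}

The set
\[
\mathcal K=\{(x,s):x\succ0,\ s\succeq x^{-1}\}
=\left\{(x,s):\begin{pmatrix}x&I\\I&s\end{pmatrix}\succeq0\right\}
\]
is convex. An \emph{averaged pair} is a point $(\bar x,\bar s)\in\mathcal K$,
given together with an affinely feasible $(x',s')$, such that
\begin{equation}\label{avg}
\Gamma(\bar x,\bar s)\le4N,\qquad
\|x'-\bar x\|_2\le\tfrac1{10},\qquad\|s'-\bar s\|_2\le\tfrac1{10}.
\end{equation}

\begin{prop}\label{p:step}
Given an averaged pair, let $x^+=(I+x')/2$ and $s^+=(s_\circ+s')/2$. Then
$(x^+,s^+)$ is affinely feasible, and
\begin{equation}\label{test}
x^+\succ0,\qquad s^+\succ\tfrac49(x^+)^{-1},\qquad\ip{x^+}{s^+}\le9N .
\end{equation}
\end{prop}

\begin{proof}
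The new pair is the midpoint of two affinely feasible pairs. The first two
inequalities follow from
\[
\begin{pmatrix}2x^+&\frac43I\\ \frac43I&2s^+\end{pmatrix}\succeq
\begin{pmatrix}\bar x&I\\I&\bar s\end{pmatrix}+
\begin{pmatrix}0.9I&\frac13I\\ \frac13I&0.15I\end{pmatrix}\succ0 .
\]
For the third, $\Gamma(x',s')\le4N+\frac1{10}(\tau(s_\circ)+N)\le5.3N$ and
$\Gamma(I,s_\circ)\le12N$.
\end{proof}

The task of a phase is to return an affinely feasible pair satisfying
(\ref{test}).

\begin{prop}\label{p:phases}
Under Assumption A, for $0<\epsilon\le1$, a strictly feasible pair for
(\ref{block}) with gap at most $\epsilon$ is reached in
$O(\log(N\kappa/\epsilon))$ phases.
\end{prop}

\begin{proof}
After the scaling is undone, (\ref{test}) places the new pair in both
$\mathcal N(\frac34\mu)$ and $\mathcal N(\frac43\mu)$. So $\mu$ may be moved in
either direction.

Let $x^0$ consist of the clique submatrices of $X^0$. Temporarily replace $c$ by
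$\tilde c=(x^0)^{-1}$, so that $(x^0,\tilde c)\in\mathcal N(1)$. Run phases,
multiplying $\mu$ by $\frac43$ after each, until $\mu\ge24\kappa^2$. By
(\ref{test}), we now have $s\succeq\frac\mu3x^{-1}$ and $\ip xs\le9\mu N$. Since
$\|c-\tilde c\|_2\le2\kappa$ and $x\preceq\kappa I$,
\[
-\tfrac{\mu}{12}x^{-1}\preceq c-\tilde c\preceq\tfrac{\mu}{12}x^{-1}.
\]
Hence $(x,s+c-\tilde c)\in\mathcal N(\mu)$ for the true cost. Continue,
multiplying $\mu$ by $\frac34$ after each phase, until $12\mu N\le\epsilon$.
\end{proof}

\subsection{Splitting a matrix}

We produce points of $\mathcal K$ by the Chen--Harker--Kanzow--Smale
parametrization, whose history is given in \cite{jkz}. Let $z\in\V$,
$\beta\ge\|z\|_2+2$, and $0<\delta_0\le1/\beta$. Starting from $u=\beta I$,
repeat
\[
u\leftarrow\tfrac12\bigl(u+(z^2+4I)u^{-1}\bigr)
\]
$\lceil\log_2(\beta/\delta_0)\rceil$ times. The iterates are positive definite
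and commute with $z$. On each eigenvector of $z$, the error
$u-(z^2+4I)^{1/2}$ stays nonnegative and is at least halved, so it ends in
$[0,\delta_0]$. Thus $4I\preceq u^2-z^2\preceq8I$. The \emph{splitting} of $z$ is
$x=(u+z)/2$, $s=(u-z)/2$. It satisfies
\begin{equation}\label{split}
x-s=z,\quad(x,s)\in\mathcal K,\quad\ip xs\le2N,\quad\tau(x+s)\le\|z\|_1+3N,
\end{equation}
and it costs $O(T\log(\beta/\delta_0))$ operations.

\section{Computation of a sequence of projections}\label{s:stream}

Conjugate gradient applies $Q$ to one vector with at most $N$ products with $H$.
For a constant factor more, we can treat $N$ vectors, provided they are known in
advance. We combine Wiedemann's use of the minimal polynomial \cite{wied} with
shooting, in the spirit of the marching algorithms of \cite{br}. Write
$\|y\|_H=(y^THy)^{1/2}$.

\begin{prop}\label{p:stream}
Let $H$ be positive definite of order at most $N$, and let $0<\delta\le1$.
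Suppose $f_0,\ldots,f_{N-1}$ can be read twice in order. Then, with probability
one, vectors $y_0,\ldots,y_{N-1}$ satisfying
\[
\|y_t-H^{-1}f_t\|_H\le\delta\max_j\|H^{-1}f_j\|_H
\]
can be generated in order, using $O(N)$ products with $H$, $O(N^2)$ other exact
operations, and $O(N)$ storage.
\end{prop}

\begin{proof}
Run the Lanczos recurrence until it terminates, starting from a uniformly random
vector in the unit cube. With probability one, this vector has a component in
every eigenspace. The characteristic polynomial $\pi$ of the resulting
tridiagonal matrix is then the minimal polynomial of $H$. Its coefficients
follow from a three-term recurrence in $O(N^2)$ operations. The number
$|\pi'(0)/\pi(0)|$ is the sum of the reciprocals of the distinct eigenvalues. So
$\gamma=2|\pi'(0)/\pi(0)|/\delta$ satisfies $\|(\gamma H)^{-1}\|_2\le\delta/2$.

Consider the recurrence
\begin{equation}\label{march}
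y_{t+1}=\gamma(Hy_t-f_t),\qquad t=0,\ldots,N-1 .
\end{equation}
Run it once from $y_0=0$, and call the last vector $w$. From a general start,
$y_N=(\gamma H)^Ny_0+w$. Hence $y_0=-(\gamma H)^{-N}w$ gives $y_N=0$.

To compute this $y_0$, start with the polynomial $p=1$ and repeat $N$ times
\[
p(\lambda)\leftarrow\frac{p(\lambda)-p(0)\pi(\lambda)/\pi(0)}{\gamma\lambda}.
\]
The degree stays below $\deg\pi$, and at the end $p(H)=(\gamma H)^{-N}$.
Horner's rule gives $p(H)w$ with at most $N$ products.

Now run (\ref{march}) a second time from this $y_0$, and output its iterates.
They satisfy
\[
y_t=H^{-1}f_t+(\gamma H)^{-1}y_{t+1},\qquad y_N=0 .
\]
Backward induction gives $\|y_t\|_H\le2\max_j\|H^{-1}f_j\|_H$. The same identity
then gives the error bound. Only a constant number of vectors and polynomials
are held at any time.
\end{proof}

Take $f_t=\mathcal Gg_t$ and $q_t=\mathcal G^*y_t$. Since
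$\|\mathcal G^*y\|=\|y\|_H$, we obtain
\begin{equation}\label{qerr}
\|q_t-Qg_t\|\le\delta\max_j\|g_j\| .
\end{equation}

\section{Computation of an averaged pair in linear space}\label{s:random}

For a pair $(x,s)$, put $\xi=x-I$ and $\sigma=s-s_\circ$, and define the
\emph{residual}
\[
\rho(x,s)=Q\xi-P\sigma .
\]
The pair $(x-\rho,s+\rho)$ is affinely feasible. Let $z_\circ=I-s_\circ$. If
$(x,s)$ is the splitting of $z$, then $z-z_\circ=\xi-\sigma$, and (\ref{gamma})
and (\ref{split}) give
\begin{equation}\label{coco}
\ip\rho{z-z_\circ}=\|\rho\|^2-\ip\xi\sigma\ \ge\ \|\rho\|^2+\Gamma(x,s)-2N .
\end{equation}

We seek splittings whose residuals cancel on average. We keep a noisy sum
$\theta$ of the residuals and steer it with the potential
$\Phi(\theta)=\tau(\cosh\theta)$, which is familiar from \cite{zouzias,cls}. The
term $\|\rho\|^2$ in (\ref{coco}) will pay for the noise. Our random directions
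are rows of a Hadamard matrix with random signs \cite{ac}; such sketches are
used for linear programming in \cite{sy}.

Set
\[
K=\lceil40\ln(500N)\rceil,\quad B=16NK,\quad\eta=\frac1{16BK},\quad
k=\frac K\eta=256NK^3 .
\]
Note that $K\ge240$ and $e^{K/20}\ge500NK$. Let $\{E_a\}$ be the standard
orthonormal basis of $\V$. Let $W$ be the Sylvester--Hadamard matrix of the
least order $D\ge\dim\V$. Then $D\le2N$, and a row of $W$ is generated in $O(N)$
operations. One \emph{attempt} is as follows.

\begin{enumerate}
\item Draw independent random signs $\varepsilon_a$. They define the directions
$g^{(i)}=\sum_a\varepsilon_aW_{ia}E_a$ for $i=1,\ldots,D$.

\item Let $g_t=g^{(i_t)}$ for $0\le t<k$, with independent uniform indices
$i_t$. Draw the indices in batches of $N$, as they are needed. For each batch,
generate the $q_t$ of (\ref{qerr}) by Proposition \ref{p:stream}, with
$\delta=1/(300kB\sqrt N)$.

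\item Start from $\theta_0=0$. For $t=0,\ldots,k-1$, let $(x_t,s_t)$ be the
splitting of
\[
z_t=z_\circ-\mathrm{sh}(\theta_t),
\]
computed with $\beta=1/\delta_0=2B+2$. Here $\mathrm{sh}$ is the Taylor series
of $\sinh$ truncated after degree $K$. Draw $\upsilon_t$ uniformly from
$[-1,1]$, and set
\[
\alpha_t=\ip{q_t}{\xi_t+\sigma_t}-\ip{g_t}{\sigma_t},\qquad
\theta_{t+1}=\theta_t+\eta(\alpha_t+\upsilon_t)g_t .
\]

\item Let $(\bar x,\bar s)$ be the mean of the $(x_t,s_t)$. Compute
$\bar\rho=\rho(\bar x,\bar s)$ exactly by conjugate gradient, and return
$(x',s')=(\bar x-\bar\rho,\bar s+\bar\rho)$.
\end{enumerate}

If $q_t$ were exactly $Qg_t$, then $\alpha_t$ would equal $\ip{g_t}{\rho_t}$,
where $\rho_t=\rho(x_t,s_t)$. The error in $q_t$ is small, but it depends on
future indices. The term $\upsilon_t$ hides this dependence, much as added noise
hides the error of the linear solver in \cite{ls}.

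We use two inequalities of Tropp for symmetric matrices of order at most $N$.
First \cite{tropp1}, if $\sum_aY_a^2\preceq I$, then
\begin{equation}\label{rad}
\Pr\Bigl(\Bigl\|\sum_a\varepsilon_aY_a\Bigr\|_2\ge\lambda\Bigr)
\le2Ne^{-\lambda^2/2}.
\end{equation}
Second \cite{tropp2}, let $Y$ be a sum of martingale differences of spectral
norm at most one, and let $V$ be the sum of the conditional expectations of
their squares. Then
\begin{equation}\label{freed}
\Pr(\|Y\|_2\ge\lambda\mbox{ and }\|V\|_2\le2)
\le2N\exp\Bigl(-\frac{\lambda^2/2}{2+\lambda/3}\Bigr).
\end{equation}
For $\lambda\ge12$, the right side is at most $2Ne^{-\lambda}$.

\begin{prop}\label{p:random}
An attempt takes $O(NT\log^4(2N))$ operations and $O(N+\nnz)$ storage. It returns
an averaged pair with probability at least $1/40$.
\end{prop}

\begin{proof}
Each of the $k/N$ batches costs $O(NT)$, each of the $k$ steps costs $O(TK)$, and
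(iv) costs $O(NT)$. Besides the data, we hold the signs, one batch of indices,
and a constant number of vectors of length $O(N)$. It remains to bound the
probability.

\medskip\noindent\emph{The directions are flat.}
The sum $\sum_a(PE_a)^2$ does not depend on the orthonormal basis. In a basis of
eigenvectors of $P$ it is part of the sum (\ref{basis}), so it is at most $I$.
The same holds for $Q$. By (\ref{rad}), except with probability
$8N^2e^{-K/2}\le0.01$,
\begin{equation}\label{flat}
\|Pg^{(i)}\|_2\le\sqrt K\quad\mbox{and}\quad\|Qg^{(i)}\|_2\le\sqrt K
\qquad\mbox{for all }i .
\end{equation}
Fix signs for which (\ref{flat}) holds.

\medskip\noindent\emph{One step of the ideal process.}
First suppose that $q_t=Qg_t$ exactly. Then $\theta_t$ depends only on earlier
draws. Write $\E_t$ for expectation given those draws, and put
$h_t=\theta_{t+1}-\theta_t$. Let $t^*$ be the first $t$ with
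$\Phi(\theta_t)\ge B$, or $k$ if there is none.

Let $t<t^*$. Then $\|\theta_t\|_2\le\ln(2B)\le K/20$, so
\begin{equation}\label{taylor}
\|\mathrm{sh}(\theta_t)-\sinh\theta_t\|\le2\sqrt N(e/20)^K\le1 .
\end{equation}
Since $|\mathrm{sh}|\le\cosh$, we have $\|z_t\|_1\le13N+B\le2B$. So the choice of
$\beta$ is valid, and (\ref{split}) gives
\begin{equation}\label{l1}
\|\xi_t\|_1+\|\sigma_t\|_1\le2B+16N\le3B .
\end{equation}
By (\ref{flat}) and (\ref{l1}),
$|\alpha_t|=|\ip{Qg_t}{\xi_t}-\ip{Pg_t}{\sigma_t}|\le3B\sqrt K$. As
$\|g_t\|_2\le2\sqrt K$, it follows that $\|h_t\|_2\le8\eta BK=\frac12$. The
columns of $W$ are orthogonal, so $\E_t\alpha_tg_t=\rho_t$ and
$\E_t\alpha_t^2=\|\rho_t\|^2$. Hence
\begin{equation}\label{moments}
\E_th_t=\eta\rho_t,\qquad
\E_t\|h_t\|_2^2\le4K\eta^2(\|\rho_t\|^2+1)=\frac{\eta}{4B}(\|\rho_t\|^2+1).
\end{equation}

Apply the Golden--Thompson inequality
$\mathrm{tr}\,e^{Y+Z}\le\mathrm{tr}(e^Ye^Z)$ in each block, together with
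$e^{\pm h_t}\preceq I\pm h_t+h_t^2$. This gives
\[
\Phi(\theta_{t+1})\le\Phi(\theta_t)+\ip{\sinh\theta_t}{h_t}+B\|h_t\|_2^2 .
\]
Write $\Gamma_t=\Gamma(x_t,s_t)$. By (\ref{taylor}) and (\ref{coco}),
\[
\ip{\sinh\theta_t}{\rho_t}\le-\ip{z_t-z_\circ}{\rho_t}+\|\rho_t\|
\le-\tfrac12\|\rho_t\|^2-\Gamma_t+2N+\tfrac12 .
\]
Combining the last three displays,
\begin{equation}\label{drift}
\E_t\Phi(\theta_{t+1})\le\Phi(\theta_t)
-\eta\bigl(\tfrac14\|\rho_t\|^2+\Gamma_t-3N\bigr).
\end{equation}

\medskip\noindent\emph{The whole ideal process.}
Define
\[
Z=\Phi(\theta_{t^*})+\eta\sum_{t<t^*}\tfrac14\|\rho_t\|^2
+\eta\sum_{t<t^*}(\Gamma_t+12N).
\]
Each of the three terms is nonnegative. By (\ref{drift}),
$\E Z\le N+15NK\le0.95B$. Markov's inequality shows that $Z<B$ with probability
at least $0.05$. On this event $t^*=k$, and
\[
\|\theta_k\|_2\le K/20,\qquad\eta\sum_{t<k}\|\rho_t\|^2\le4B,\qquad
\Gamma(\bar x,\bar s)=\frac1k\sum_{t<k}\Gamma_t\le4N .
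\]
Also $(\bar x,\bar s)\in\mathcal K$ by convexity.

Let $Y=\sum_{t<t^*}(h_t-\E_th_t)$. Its increments have spectral norm at most
one. When $Z<B$, (\ref{moments}) gives $\|V\|_2\le(4B+K)/(4B)\le2$. By
(\ref{freed}), the probability that $Z<B$ and $\|Y\|_2\ge K/20$ is at most
$2Ne^{-K/20}\le0.01$. Because $\rho$ is affine,
$K\bar\rho=\eta\sum_t\rho_t=\theta_k-Y$ when $t^*=k$. So with probability at
least $0.04$ we have $Z<B$ and $\|\bar\rho\|_2\le\frac1{10}$, and then
(\ref{avg}) holds.

\medskip\noindent\emph{The actual process.}
Give both processes the same indices, and condition on all of them. This fixes
every $q_t$. Suppose the processes agree up to a time $t<t^*$. Since
$\|g_j\|\le\sqrt N$, (\ref{qerr}) and (\ref{l1}) show that their values of
$\alpha_t$ differ by at most $3B\delta\sqrt N=1/(100k)$. In each process,
$\alpha_t+\upsilon_t$ is uniform on an interval of length two centered at
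$\alpha_t$. The two values can therefore be coupled to agree, except with
probability at most $1/(100k)$. So the processes agree up to $t^*$, except with
probability $0.01$. The attempt succeeds with probability at least
$0.99\cdot0.03>1/40$.
\end{proof}

\section{Computation of an averaged pair with few projections}\label{s:freeze}

Our second method applies $Q$ exactly, but as few as $\tilde O(\sqrt N)$ times.
It averages the iterates of a splitting method of Peaceman--Rachford type
\cite{lm}. When the accumulated error becomes large in some direction, we freeze
that direction and allow no further error there, as in the partial coloring walk
of Lovett and Meka \cite{lovett}.

We use the cutting plane method of Lee, Sidford and Wong \cite{lsw}. Given a
separation oracle for a convex subset of a ball of radius $R$ in $\mathbb R^d$,
it finds a point of the set or certifies that the set contains no ball of radius
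$R'$. It takes an expected $O(d\log(dR/R'))$ oracle calls and
$d^3\log^{O(1)}(dR/R')$ other operations.

\begin{prop}\label{p:freeze}
Let $\sqrt N\le M\le N$ and $d_0=N/M$. An averaged pair can be computed with
$\tilde O(M)$ exact applications of $Q$ and an expected
\[
\tilde O\bigl(M(T+d_0\min\{T,d_0^\omega\}+d_0^3)\bigr)
\]
other operations.
\end{prop}

\begin{proof}
For each block, keep an orthogonal matrix $O_r$ whose first $j_r$ columns are
\emph{frozen}. Let $J_r$ project onto the span of its other columns, and put
$J=(J_r)_r$. Define the orthogonal projections $\Pi'v=JvJ$ and
$\Pi=\mathrm{id}-\Pi'$ of $\V$. The range $\mathcal U$ of $\Pi$ has dimension at
most $d=\sum_rn_rj_r$. We also keep two error sums $\phi,\psi\in\V$. Initially
$\phi=\psi=0$ and nothing is frozen. Let $\mathcal R=P-Q$, which is an isometry.

\medskip\noindent\emph{The search direction.}
For $h\in\mathcal U$, put
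\[
v=\Pi'\psi+h,\qquad\zeta=\Pi'\phi+\Pi\mathcal Rv .
\]
Let $(x,s)$ be the splitting of $z_\circ+\zeta$, and let $w=x+s-I-s_\circ$. The
pair $(\hat x,\hat s)=(I+Pv,s_\circ+Qv)$ is affinely feasible. With
$\dot\phi=\Pi'(\mathcal Rv-\phi)$ and $\dot\psi=\Pi'(w-\psi)$, we have
\begin{equation}\label{errors}
(x-\hat x)-(s-\hat s)=-\dot\phi,\qquad
(x-\hat x)+(s-\hat s)=\dot\psi+(\Pi w-h).
\end{equation}
By (\ref{gamma}),
\begin{equation}\label{waves}
\|w\|^2-\|\zeta\|^2=4\ip xs-4\Gamma(x,s).
\end{equation}
Put $\Lambda=\|\phi\|^2+\|\psi\|^2+65N$ and $\delta=1/(20\Lambda)$. We choose $h$
so that
\begin{equation}\label{fix}
\|h\|\le\Lambda+1,\qquad\|\Pi w-h\|\le\delta .
\end{equation}

\medskip\noindent\emph{Finding $h$.}
Let $\mathcal T(h)$ be the value of $\Pi w$ when the splitting uses the exact
square root. The scalar function $(\lambda^2+4)^{1/2}$ is $1$-Lipschitz, so the
matrix function is $1$-Lipschitz in the Frobenius norm. Hence $\mathcal T$ is
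nonexpansive. For the exact splitting, $\ip xs=N$ and
\[
4\Gamma\ge\tau(x+s)-48N,\quad\|w\|\le\tau(x+s)+13N,\quad
\|\zeta\|^2\le\|\phi\|^2+\|\psi\|^2+\|h\|^2 .
\]
So (\ref{waves}) gives $\|w\|^2+\|w\|\le\|h\|^2+\Lambda$. Thus $\mathcal T$ maps
the ball of radius $\Lambda$ into itself, and by Brouwer's theorem it has a
fixed point $h^*$ there.

Apply the cutting plane method to the ball of radius $\delta/8$ about $h^*$, with
$R'=\delta/16$. A query with $\|h\|>\Lambda+1$ is cut off radially. For any other
query, let $e=h-\mathcal T(h)$, and compute $\tilde e=h-\Pi w$ with $\delta_0$ so
small that $\|\tilde e-e\|\le\delta^2/(64(\Lambda+1))$. If
$\|\tilde e\|\le\delta$, then (\ref{fix}) holds and we stop. Otherwise
$\|e\|\ge\delta/2$. Nonexpansiveness gives $\ip e{h-h^*}\ge\frac12\|e\|^2$, so
every $h'$ in the small ball satisfies
\[
\ip{\tilde e}{h-h'}\ge\tfrac12\|e\|^2-\tfrac\delta8\|e\|-\tfrac{\delta^2}{32}>0 .
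\]
Thus $\tilde e$ separates. The method cannot certify that the ball is absent, so
it stops with (\ref{fix}).

\medskip\noindent\emph{The iteration.}
Let $\nu(\phi,\psi)=\max\{\|\phi J\|_2,\|\psi J\|_2\}$. In $\tilde O(T)$
operations we can find a block $r$ and a unit vector $a$ in the range of $J_r$
such that
\[
\tilde\nu(\phi,\psi):=\max\{\|\phi_ra\|_2,\|\psi_ra\|_2\}\ge\nu(\phi,\psi)/2 .
\]
(If $\nu=0$, put $\tilde\nu=0$.) To see this, let $\ell=\lceil\log_22N\rceil$,
and let $Y\ne0$ be $J_r\phi_r^2J_r$ or $J_r\psi_r^2J_r$. If column $i$ of
$Y^\ell$ is the longest, its Rayleigh quotient is
\[
(Y^{2\ell+1})_{ii}/(Y^{2\ell})_{ii}\ge((Y^{2\ell})_{ii})^{1/(2\ell)}
\ge n_r^{-1/(2\ell)}\|Y\|_2\ge\|Y\|_2/4 .
\]
Repeat the following steps until the sum $A$ of the step lengths $\alpha$ is at
least $600M\ell$.
\begin{enumerate}
\item Find $h$ satisfying (\ref{fix}).
\item Let $\alpha=\min\{1,4M/\tilde\nu(\dot\phi,\dot\psi)\}$, and add
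$\alpha(\dot\phi,\dot\psi)$ to $(\phi,\psi)$.
\item While $\tilde\nu(\phi,\psi)\ge M$, make $a$ the next frozen column of $O_r$
by a reflection of the unfrozen columns.
\end{enumerate}
Return the $\alpha$-weighted means $(\bar x,\bar s)$ of the $(x,s)$ and $(x',s')$
of the $(\hat x,\hat s)$.

\medskip\noindent\emph{The number of steps.}
A step with $\alpha=1$ changes $\|\phi\|^2+\|\psi\|^2$ by
\[
\|\Pi'\mathcal Rv\|^2+\|\Pi'w\|^2-\|\Pi'\phi\|^2-\|\Pi'\psi\|^2
=\|w\|^2-\|\zeta\|^2+\|h\|^2-\|\Pi w\|^2 .
\]
By (\ref{split}), (\ref{waves}) and (\ref{fix}), this is at most
$8N-4\Gamma+1\le4(4N-\Gamma)$. By convexity, a general step changes it by at most
$4\alpha(4N-\Gamma)$. Summing gives
\[
\Gamma(\bar x,\bar s)\le4N,\qquad\|\phi\|^2+\|\psi\|^2\le64NA,
\]
the second bound at all times. In particular $\Lambda=N^{O(1)}$.

Once $a$ is frozen, $\phi_ra$ and $\psi_ra$ never change, and one of them has
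length at least $M$. Hence $M^2d\le64NA$, so $d=O(d_0\ell)$. Before each step
$\nu(\phi,\psi)<2M$, and so $\nu(\phi,\psi)\le10M$ always. A step with $\alpha<1$
makes $\nu(\phi,\psi)>2M$ and therefore freezes a vector. There are at most
$A+d=\tilde O(M)$ steps.

\medskip\noindent\emph{The final error.}
Let $Y$ be $O_r^T\phi_rO_r$ or $O_r^T\psi_rO_r$ at the end. For each $i$, the
submatrix in rows $1,\ldots,i$ and columns $i,\ldots,n_r$ has norm at most $10M$.
If column $i$ is unfrozen, this is because $\nu\le10M$. Otherwise the bound held
just before column $i$ was frozen, and those rows have not changed since.

By repeated halving, the strict upper triangle of $Y$ is a sum of at most $\ell$
matrices, each made of pieces of such submatrices in disjoint rows and columns.
So $\|Y\|_2\le10M(1+2\ell)\le A/20$. Averaging (\ref{errors}) shows that
$\|\bar x-x'\|_2$ and $\|\bar s-s'\|_2$ are at most
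$\frac1{20}+\frac\delta2\le\frac1{10}$. This proves (\ref{avg}).

\medskip\noindent\emph{The cost.}
As $\mathcal U$ grows, extend an orthonormal basis of it, and store the image
under $\mathcal R$ of each new basis vector. This takes at most $d$ applications
of $Q$ in all. Each step needs two more, for $\mathcal R\Pi'\psi$ and
$\mathcal Rv$.

Within a step, represent $h$ by the suitably scaled distinct entries in the
first $j_r$ rows of $O_r^Th_rO_r$. Only blocks with $j_r>0$ are involved, and
their orders sum to at most $d$. A change to or from these coordinates, or a
splitting on these blocks, costs $\tilde O(\min\{T,d^\omega\})$. The matrix of
$\Pi\mathcal R\Pi$ is obtained from the stored vectors with at most $2d$ such
changes and $O(d^3)$ operations. An oracle call then costs
$\tilde O(\min\{T,d^\omega\}+d^2)$, and there are $\tilde O(d)$ calls. The rest
of a step, and each freezing, costs $\tilde O(T)$.
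\end{proof}

\section{Estimates of time and space complexities}\label{s:cost}

An \emph{$\epsilon$-solution} consists of a strictly feasible $(y,S)$ for
(\ref{dual}) and a partial matrix on $F$ that has a strictly feasible completion
$X$ for (\ref{primal}) with $S\bullet X\le\epsilon$.

\begin{thm}\label{t:main}
Let Assumption A hold, and let $0<\epsilon\le1$. In the exact arithmetic model of
Section \ref{s:model}, a randomized algorithm finds an $\epsilon$-solution with
$O(N+\nnz)$ storage and an expected
\[
O\bigl(NT\log^4(2N)\log(N\kappa/\epsilon)\bigr)
\]
operations. If the aggregate pattern is planar and $\nnz=O(n)$, then with the
extension of Proposition \ref{p:planar} these bounds are $O(n\log n)$ and
$\tilde O(n^{1+\omega/2}\log(\kappa/\epsilon))$.
\end{thm}

\begin{proof}
In each phase, repeat the attempt of Section \ref{s:random} until the pair
$(x^+,s^+)$ satisfies (\ref{test}). This pair is always affinely feasible, and
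(\ref{test}) is checked by Cholesky factorization in $O(T)$ operations. By
Propositions \ref{p:step} and \ref{p:random}, at most $40$ attempts are expected.
Proposition \ref{p:phases} bounds the number of phases. At the end, one run of
conjugate gradient on $\mathcal B\mathcal B^*$ recovers $\hat y$, and Section
\ref{s:clique} gives the $\epsilon$-solution. In the planar case
$N=O(n\log n)$ and $T=\tilde O(n^{\omega/2})$.
\end{proof}

\begin{thm}\label{t:second}
Under the same assumptions, but with no bound on storage, an $\epsilon$-solution
can be found without Proposition \ref{p:stream} in an expected
$\tilde O(NT\log(\kappa/\epsilon))$ operations.

Suppose in addition that $\nnz=O(N)$, that every $\omega\in(9/4,3]$ is
attainable, and that a $k\times k$ matrix can be multiplied by a $k\times k^2$
matrix in $O(k^{25/8})$ operations. Then an expected
$O(N^{2.085}\log(\kappa/\epsilon))$ operations suffice. For planar patterns with
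$\nnz=O(n)$, this is $O(n^{2.09}\log(\kappa/\epsilon))$.
\end{thm}

The two multiplication bounds are the announced results listed in
\cite[Section 1.1]{sz}.

\begin{proof}
We use Proposition \ref{p:freeze} in each phase, and apply $H^{-1}$ by the method
of Eberly et al.\ \cite[Theorem 2.1, Corollary 3.1 and Appendix A]{eberly}, which
we recall. Choose a block size $q\le N$, and pad $H$ with an identity so that $q$
divides its order. Let $\Delta$ be a random diagonal matrix that is constant on
consecutive groups of $q$ entries. Put $\hat H=\Delta H\Delta$ and
$U=(I_q,\ldots,I_q)^T$. As the leading minors of $H$ are nonzero, the square
matrix $G=(U,\hat HU,\hat H^2U,\ldots)$ is invertible with probability one, and
\[
H^{-1}=\Delta G(G^T\hat HG)^{-1}G^T\Delta .
\]
The matrix $G^T\hat HG$ is block Hankel. Its inverse is a difference of two
products of block Hankel and block Toeplitz matrices, which are found in
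$\tilde O(Nq^{\omega-1})$ operations.

The setup therefore needs $O(N/q)$ products of $H$ with $q$ vectors, and
$\tilde O(N^2+Nq^{\omega-1})$ further operations. By Horner's rule and fast
polynomial multiplication, each later application of $Q$ costs
$\tilde O(NT/q+Nq)$. With $M=q=\lceil\sqrt N\rceil$, every term here and in
Proposition \ref{p:freeze} totals $\tilde O(NT)$ per phase.

For the second statement, take $\omega=2.251$, so that $T=O(N^{1.126})$. Take
$M=N^{0.52}$ and $q=\lceil N^{0.563}\rceil$. In block $r$, a product of $H$ with
$q$ vectors consists of two products of an $n_r\times n_r$ matrix with an
$n_r\times n_rq$ matrix. Since $q\ge n_r$, they cost $O(qn_r^{17/8})$. The setup
thus costs $\tilde O(N^2+N\sum_rn_r^{17/8})=\tilde O(N^{33/16})$. The
applications of $Q$ cost $\tilde O(N^{0.52+1.563})$. The remaining operations
cost $\tilde O(N^{0.52+0.48\cdot3.251})$. All three exponents are below $2.085$.
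\end{proof}

\section{Concluding Remarks}

We showed that in exact arithmetic, under Assumption A, a planar SDP with $O(n)$
nonzeros can be solved in the space of one fully sparse iteration and, up to
logarithmic factors, in its time. The saving comes from keeping one projection
for a whole phase and from asking for centrality only on average. Weighting each
block by its order lets large and small cliques be treated alike, and nested
dissection keeps the total weight nearly linear.

We have not implemented the algorithms, and two questions remain. The first is
precision. The recurrence (\ref{march}) amplifies rounding errors at every step,
and the block Krylov matrices in Theorem \ref{t:second} can be very
ill-conditioned. Do similar bounds hold for bit operations? The second concerns
patterns with heavy fill. Theorem \ref{t:main} replaces about $m\sqrt n$
Hessian-vector products by about $N$ steps, which helps only when $N$ is the
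smaller number. Do about $m+n$ steps, each with the time and space of a Cholesky
factorization, suffice for every sparsity pattern?

\begin{thebibliography}{99}
\bibitem{ac} N. Ailon and B. Chazelle. The fast Johnson--Lindenstrauss transform
and approximate nearest neighbors. \emph{SIAM J. Comput.} 39, 2009.
\bibitem{adv} M. S. Andersen, J. Dahl and L. Vandenberghe. Logarithmic barriers
for sparse matrix cones. arXiv:1203.2742.
\bibitem{br} R. E. Bank and D. J. Rose. Marching algorithms for elliptic boundary
value problems I. \emph{SIAM J. Numer. Anal.} 14, 1977.
\bibitem{cz} H.-M. Chiu and R. Y. Zhang. Well-conditioned primal-dual
interior-point method for accurate low-rank semidefinite programming.
arXiv:2407.14013.
\bibitem{cls} M. B. Cohen, Y. T. Lee and Z. Song. Solving linear programs in the
current matrix multiplication time. \emph{J. ACM} 68, 2021.
\bibitem{eberly} W. Eberly, M. Giesbrecht, P. Giorgi, A. Storjohann and
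G. Villard. Faster inversion and other black box matrix computations using
efficient block projections. arXiv:cs/0701188.
\bibitem{fukuda} M. Fukuda, M. Kojima, K. Murota and K. Nakata. Exploiting
sparsity in semidefinite programming via matrix completion I.
\emph{SIAM J. Optim.} 11, 2001.
\bibitem{grone} R. Grone, C. R. Johnson, E. M. S\'a and H. Wolkowicz. Positive
definite completions of partial Hermitian matrices. \emph{Linear Algebra Appl.}
58, 1984.
\bibitem{gs} Y. Gu and Z. Song. A faster small treewidth SDP solver.
arXiv:2211.06033.
\bibitem{jkz} S. Jiang, R. Kyng and G. Z\"ocklein. Solving linear programs in
truly matrix multiplication time. arXiv:2612.24403.
\bibitem{ls} Y. T. Lee and A. Sidford. Efficient inverse maintenance and faster
algorithms for linear programming. arXiv:1503.01752.
\bibitem{lsw} Y. T. Lee, A. Sidford and S. C.-W. Wong. A faster cutting plane
method and its implications for combinatorial and convex optimization.
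\emph{FOCS}, 2015.
\bibitem{lm} P.-L. Lions and B. Mercier. Splitting algorithms for the sum of two
nonlinear operators. \emph{SIAM J. Numer. Anal.} 16, 1979.
\bibitem{lrt} R. J. Lipton, D. J. Rose and R. E. Tarjan. Generalized nested
dissection. \emph{SIAM J. Numer. Anal.} 16, 1979.
\bibitem{lt} R. J. Lipton and R. E. Tarjan. A separator theorem for planar
graphs. \emph{SIAM J. Appl. Math.} 36, 1979.
\bibitem{lovett} S. Lovett and R. Meka. Constructive discrepancy minimization by
walking on the edges. \emph{SIAM J. Comput.} 44, 2015.
\bibitem{openai} OpenAI. An upper bound of 9/4 for the matrix multiplication
exponent. Preprint, github.com/openai/math, 2026.
\bibitem{sy} Z. Song and Z. Yu. Oblivious sketching-based central path method for
linear programming. \emph{ICML}, 2021.
\bibitem{sz} Z. Song and R. Zhang. Semidefinite programming faster than
$n^{3.5}$. arXiv:2612.33657.
\bibitem{sv} G. Srijuntongsiri and S. A. Vavasis. A fully sparse implementation
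of a primal-dual interior-point potential reduction method for semidefinite
programming. arXiv:cs/0412009.
\bibitem{tropp2} J. A. Tropp. Freedman's inequality for matrix martingales.
\emph{Electron. Commun. Probab.} 16, 2011.
\bibitem{tropp1} J. A. Tropp. User-friendly tail bounds for sums of random
matrices. \emph{Found. Comput. Math.} 12, 2012.
\bibitem{vladu} A. Vladu. Interior point methods with a gradient oracle.
arXiv:2304.04550.
\bibitem{wied} D. Wiedemann. Solving sparse linear equations over finite fields.
\emph{IEEE Trans. Inform. Theory} 32, 1986.
\bibitem{zl} R. Y. Zhang and J. Lavaei. Sparse semidefinite programs with
guaranteed near-linear time complexity via dualized clique tree conversion.
arXiv:1710.03475.
\bibitem{zouzias} A. Zouzias. A matrix hyperbolic cosine algorithm and
applications. \emph{ICALP}, 2012.
\end{thebibliography}

\end{document}
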